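\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{}
\spnewtheorem{hyp}{Hypothesis}{\bfseries}{\itshape}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\HM}{\mathsf{HM}}
\newcommand{\types}{\mathsf{Types}}
\newcommand{\data}{\mathcal X}
\newcommand{\pE}{\widetilde{\mathbb E}}

\begin{document}
\title{The Houtman--Maks Index with Constantly Many Goods Is
$n^{1-\eps}$-Hard under Sparse LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Houtman--Maks Index with Constantly Many Goods}
\institute{}
\maketitle

\begin{abstract}
The Houtman--Maks index of $n$ observed purchases is the largest number of
them that one rational consumer could have made. When the number of goods is
fixed, the revealed preference graph has bounded sign rank, and one may hope
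that this makes the index much easier to approximate. This paper shows that it
does not, assuming that sparse Learning Parity with Noise (LPN) is hard. Under
this hypothesis, for every $\eps>0$ there is a constant $d$ such that no
polynomial-time algorithm can distinguish data on $d$ goods which split into
$n^\eps$ rational consumers from data whose index is at most $n^\eps$. The
same gap holds for colouring and independent set in graphs of bounded sign
rank. The dependence of $d$ on $\eps$ is necessary: for each $d$ we give an
$O(n^{1-c})$-approximation with $c=c(d)>0$. Without the hypothesis, we prove a
gap of $n^\eps$ against $n^{1-\eps}$ for sum-of-squares relaxations of degree
$n^{\Omega(1)}$, and \textsf{NP}-hardness of the factor $2^{(\log n)^\beta}$
for every $\beta<1$, with $d$ depending on $\eps$ and $\beta$ respectively.
\keywords{Revealed Preference \and Matrix Sign Rank \and Hardness of
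Approximation.}
\end{abstract}

\section{Introduction}

An economist rarely sees a consumer's utility function. What she sees is a
list of purchases, each made at known prices. The theory of {\em revealed
preference}, begun by Samuelson~\cite{Sam38}, asks what such a list says about
the person who produced it. A consumer who bought the bundle $\bm x$ while
$\bm y$ was cheaper is taken to prefer $\bm x$ to $\bm y$. These inferences
form a directed graph on the observations. By Afriat's theorem~\cite{Afr67},
and setting ties aside, the purchases are explained by utility maximization
exactly when this graph is acyclic. Real data often fail the test, and one
then wants to know by how much.

\medskip\noindent\textbf{Measures of Rationality:}
Houtman and Maks~\cite{HM85} proposed to report the size of the largest set of
observations which passes the test. When the observations come from a
population, Crawford and Pendakur~\cite{CP13} ask for the least number of
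passing sets into which they can be divided, that is, for the number of
consumer {\em types}. The first measure is the size of a largest acyclic
induced subgraph, and the second is the corresponding chromatic number. Exact
computation of the index remains an active subject; see~\cite{HH26} for recent
integer programs.\bigskip

The difficulty of these problems depends on the number $d$ of goods. With one
good for each of the $n$ observations, every directed graph can
occur~\cite{DP14}. Smeulders et al.~\cite{SSCD14} used this freedom to reduce
independent set to the Houtman--Maks index, which is therefore
\textsf{NP}-hard to approximate within $n^{1-\eps}$~\cite{Has99,Zuc07}. For
fixed $d$, Boodaghians and Vetta~\cite{BV15} showed that the index can be
computed exactly in polynomial time when $d=2$, and that exact computation is
\textsf{NP}-hard when $d\geq3$.

These results led Boodaghians~\cite{Boo18} to characterize the graphs which
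occur with $d$ goods. They are those whose signed adjacency matrix, after a top
and a bottom node are added, has sign rank at most $d+1$. Bounded sign rank is
a severe restriction. For instance, it forces two vertex sets of linear size
with all or none of the arcs from one to the other~\cite{APPRS05}. It remains
to see how much this structure is worth for the problem which motivated the
characterization.

\bigskip
\noindent\textbf{Question:} Is there an exponent $\rho<1$ such that, for every
fixed number of goods, the Houtman--Maks index can be approximated within
$n^\rho$ in polynomial time?\bigskip

This paper answers the question in the negative, under a standard average-case
hypothesis: slightly noisy random systems of sparse parity equations, with
polynomially more equations than unknowns, cannot be told from systems with
random right-hand sides. This is the {\em sparse LPN}, or noisy $k$-XOR,
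hypothesis~\cite{Ale03,ABW10}.

\subsubsection*{Summary of the results.}
Under the hypothesis, for every $\eps>0$ there is a number of goods $d$ at
which neither measure can be approximated within $n^{1-\eps}$. This holds even
for integer data of polynomial magnitude. In the other direction, for every
fixed $d$ both measures can be approximated within $O(n^{1-c})$, for some
$c=c(d)>0$. Thus, under the hypothesis, the best exponent is below $1$ in every
fixed dimension and tends to $1$ as the dimension grows. Two further results
need no hypothesis. With constantly many goods, sum-of-squares relaxations of
polynomial degree have the same gap, and approximating the index within
$2^{(\log n)^\beta}$ is \textsf{NP}-hard for each $\beta<1$. Here too the
number of goods depends on $\eps$ or $\beta$.

The usual proofs of $n^{1-\eps}$-hardness for independent set use proof
checkers which read a growing number of symbols, and they give no constant
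bound on sign rank. We need a checker which reads a {\em constant} number of
symbols, errs with {\em polynomially} small probability, and has very few
accepting answers. We build one from several known ideas. The graph is that of
Feige et al.~\cite{FGLSS96}. The checker reuses queries as Samorodnitsky and
Trevisan do~\cite{ST00}, and its analysis is a form of Chan's direct sum
argument~\cite{Cha16}. The sampling of tests follows Zuckerman~\cite{Zuc96},
and the colouring follows the covering idea of Feige and Kilian~\cite{FK98}.
Applebaum~\cite{App13} earlier derived polynomial inapproximability, for
densest sub-hypergraph, from a similar kind of pseudorandomness.

\section{Model, Preliminaries, and Summary of Results}

Write $[n]=\{1,\dotsc,n\}$. Logarithms are in base $2$. As in~\cite{Boo18},
preference is inferred from strict inequalities.

\begin{defn}[Preference graph]
A {\em data-set on $d$ goods} is a list
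$\data=\{(\bm p_u,\bm x_u)\}_{u\in[n]}$ of rational price vectors
$\bm p_u\in\R^d_{>0}$ and rational bundles $\bm x_u\in\R^d_{\geq0}$. Its
{\em preference graph} has the arc $(u,v)$ when
$\ip{\bm p_u,\bm x_u}>\ip{\bm p_u,\bm x_v}$. A {\em tie} is a pair $u\neq v$
for which these two costs are equal.
\end{defn}

\begin{defn}[Index and types]
A set of observations is {\em consistent} if it induces an acyclic subgraph of
the preference graph. The {\em Houtman--Maks index} $\HM(\data)$ is the largest
size of a consistent set. We let $\types(\data)$ be the least number of
consistent sets which partition $[n]$.
\end{defn}

Note that $\HM(\data)\cdot\types(\data)\geq n$. Our hard data-sets have no
ties, and all of their arcs lie in $2$-cycles. On such data the weak, strong
and generalized axioms of revealed preference agree, so our lower bounds apply
to all three. The graphs we realize are of the following kind.

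\begin{defn}[Conflict graph]
Suppose each $u\in[n]$ carries $q$ pairs $(y_i(u),a_i(u))$, $i\in[q]$, of
integers in $[B]$. We call $y_i(u)$ a {\em question} and $a_i(u)$ its
{\em answer}. In the {\em $q$-query conflict graph}, distinct vertices $u,v$
are adjacent when $y_i(u)=y_j(v)$ and $a_i(u)\neq a_j(v)$ for some $i,j$.
\end{defn}

Next we state the hypothesis.

\begin{defn}[Sparse LPN]
A {\em random $k$-sparse system} in $\ell$ unknowns over $\F_2$ is a list of
equations $z_{v_1}+\dotsb+z_{v_k}=b$. Each equation independently receives a
uniformly random tuple of distinct indices $v_1,\dotsc,v_k\in[\ell]$. In the
{\em null} distribution, the right-hand sides are independent uniform bits. In
the {\em planted} distribution with noise $\nu$, they are computed from one
uniformly random secret $z\in\F_2^\ell$, and each is then flipped independently
with probability $\nu$.
\end{defn}

\begin{hyp}\label{hyp}
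For every constant $\nu\in(0,\frac12)$ there are constants $k\geq3$ and
$\delta>0$ such that no randomized polynomial-time algorithm, given a random
$k$-sparse system of $\lfloor\ell^{1+\delta}\rfloor$ equations, decides between
the null distribution and the planted distribution with noise $\nu$ with error
probability tending to $0$.
\end{hyp}

Known polynomial-time algorithms need about $\ell^{k/2}$ equations, and this
threshold is widely conjectured to be optimal; see~\cite{BH26} for a recent
account. Hypothesis~\ref{hyp} asks for much less, since any $\delta>0$ will do.
Finally, we define the relaxations in our unconditional bound.

\begin{defn}[Sum-of-squares relaxation]
A {\em pseudo-expectation of degree $t$} for a set of polynomial equations
$g=0$ is a linear functional $\pE$ on real polynomials of degree at most $t$
such that $\pE[1]=1$, $\pE[f^2]\geq0$ and $\pE[fg]=0$, whenever the degrees
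allow. The {\em degree-$t$ relaxation} of $\HM(\data)$ is the maximum of
$\pE[\sum_uY_u]$ over pseudo-expectations of degree $t$ for the equations
$Y_u^2-Y_u=0$, $u\in[n]$, and $\prod_{u\in C}Y_u=0$, $C$ a cycle of the
preference graph.
\end{defn}

\subsection{Results}

We state the results here with outlines of their proofs. The main one is the
following.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. For every $\eps\in(0,\frac12)$ there is a constant
$d$ such that no randomized polynomial-time algorithm, given a data-set $\data$
of $n$ observations on $d$ goods, distinguishes with probability $2/3$ between
the cases
\[
 \types(\data)\leq n^\eps\qquad\text{and}\qquad\HM(\data)\leq n^\eps .
\]
In particular, neither $\HM$ nor $\types$ can be approximated within a factor
smaller than $n^{1-2\eps}$. This holds even when there are no ties and all
prices and quantities are positive integers bounded by a polynomial in $n$.
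\end{theorem}

To prove this, we bundle logarithmically many parity systems which have the
same left-hand sides into one system over an alphabet of polynomial size. From
it we build a conflict graph with a constant number of queries. The graph has
no large independent set in the null case, and can be coloured with few colours
in the planted case. The next lemma turns it into a market.

\begin{lemma}\label{lem:embed}
Fix $q$, and let $d=3(2q+1)^{q+1}+1$. From the pairs defining a $q$-query
conflict graph $G$, one can compute in polynomial time a data-set on $d$ goods,
without ties, in which $(u,v)$ is an arc exactly when $uv$ is an edge of $G$.
Its prices and quantities are positive integers bounded by a polynomial in $n$
and $B$.
\end{lemma}

The consistent sets of this data-set are the independent sets of $G$. The
proof also bounds the sign rank of $G$, so Theorem~\ref{thm:main} holds equally
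for the chromatic and independence numbers of undirected graphs whose sign rank
is bounded in terms of $\eps$.

The order of quantifiers in Theorem~\ref{thm:main} cannot be exchanged. We show
this by splitting the observations into few pieces on which both problems can
be solved exactly.

\begin{theorem}\label{thm:alg}
For every fixed $d$ there are a constant $c>0$ and a polynomial-time algorithm
which approximates both $\HM$ and $\types$ within $O(n^{1-c})$ on data-sets
with $d$ goods.
\end{theorem}

The last two results do not use Hypothesis~\ref{hyp}. The first comes from the
null instances of our reduction, and the second from Lemma~\ref{lem:embed} and
a known proof checker.

\begin{theorem}\label{thm:sos}
For every $\eps\in(0,\frac12)$ there are constants $d$ and $c>0$, and
arbitrarily large data-sets $\data$ on $d$ goods, such that
$\HM(\data)\leq n^\eps$ while the relaxation of degree $n^c$ has value at least
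$n^{1-\eps}$.
\end{theorem}

\begin{theorem}\label{thm:np}
For every $\beta\in(0,1)$ there is a constant $d$ such that approximating $\HM$
within $2^{(\log n)^\beta}$ on data-sets with $d$ goods is \textsf{NP}-hard.
\end{theorem}

\section{Fixed Dimension and Noisy Parities -- Proof of
Theorem~\ref{thm:main}}\label{sec:main}

We begin with Lemma~\ref{lem:embed}. It is known that a constant number of
equality tests can be combined within constant sign rank~\cite{HHPTZ22}, and a
realization then exists by~\cite{Boo18}. We need one which is efficiently
computable and has small entries, so we write it down, using rational functions
in the manner of~\cite{BRS95}.

\begin{proof}[of Lemma~\ref{lem:embed}]
For $u,v\in[n]$ put
\[
 D_{ij}=1+4q^2B^2\,\bigl(y_i(u)-y_j(v)\bigr)^2,\qquad
 S=\sum_{i,j\in[q]}\frac{\bigl(a_i(u)-a_j(v)\bigr)^2}{D_{ij}} .
\]
If $u$ and $v$ are adjacent, then some term of $S$ is at least $1$. If they are
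distinct and not adjacent, then each term is at most $1/(4q^2)$, so
$S\leq\frac14$. Hence
\[
 F(u,v)=(u-v)^2\,(2S-1)\prod_{i,j\in[q]}D_{ij}
\]
is positive on edges, negative on other pairs $u\neq v$, and zero when $u=v$.

For fixed $u$, this is a polynomial with integer coefficients in $v$, the
$y_j(v)$ and the $a_j(v)$. It has degree at most $2$ in $v$ and at most $2q$ in
each $y_j(v)$. Each monomial contains at most one $a_j(v)$, with exponent at
most $2$. There are $3(2q+1)^q(2q+1)=d-1$ such monomials. Let $\bm w_v$ list
their values, and let $\bm c_u$ list their coefficients, so that
$F(u,v)=\ip{\bm c_u,\bm w_v}$. All these integers are polynomially bounded, and
the entries of $\bm w_v$ are positive.

Let $C$ be the least integer exceeding every $\ip{\bm1,\bm w_v}$ and every
entry of every $\bm c_u$. Set
\[
 \bm x_v=\bigl(\bm w_v,\;C-\ip{\bm1,\bm w_v}\bigr),\qquad
 \bm p_u=C\bm1-(\bm c_u,0).
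\]
These vectors are positive, and every bundle has coordinate sum $C$. Therefore
$\ip{\bm p_u,\bm x_u-\bm x_v}=F(u,v)-F(u,u)=F(u,v)$, which has the required
sign.\qed
\end{proof}

\medskip\noindent\textbf{Parameters.}
The construction depends on $\eps$, an integer $k\geq3$, and a constant
$\gamma>0$. Fix a prime $\kappa\geq4k/\eps$ and an integer
$T\geq4(k\kappa+1)/(\gamma\eps)$. These are constants, and all asymptotic
statements are for $\ell\to\infty$. Put
\[
 m=\lceil\ell^{1+\gamma}\rceil,\qquad
 J=\Bigl\lfloor\frac{\gamma\log\ell}{3\kappa^2}\Bigr\rfloor,\qquad
 \Sigma=\F_2^J,\qquad Q=2^J,\qquad R=Q^{\kappa^2T}.
\]
For large $\ell$ we have
\begin{equation}\label{eq:params}
 Q^{\kappa^2}\leq\ell^{\gamma/3}\qquad\text{and}\qquad
 \ell^{\gamma T/4}\leq R\leq\ell^{\gamma T/3}.
\end{equation}

The input is a {\em bundled system} of $\kappa^2Tm$ equations. Equation $i$ has
random indices $v_{i,1},\dotsc,v_{i,k}\in[\ell]$, as before, and a right-hand
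side $b_i\in\Sigma$. In the null case the $b_i$ are independent and uniform. In
the planted case
\[
 b_i=z_{v_{i,1}}+\dotsb+z_{v_{i,k}}+e_i,
\]
where $z\in\Sigma^\ell$ is uniform and the bits of the noise vectors
$e_i\in\Sigma$ are independently $1$ with probability $\nu$. Thus each of the
$J$ coordinates is an ordinary sparse system, with its own secret and noise.

\medskip\noindent\textbf{The tests.}
Call the elements of $[k-1]\times\F_\kappa$ {\em points}, and call the
$\kappa^2$ sets
\[
 \{(s,\,f+sg):s\in[k-1]\},\qquad f,g\in\F_\kappa,
\]
{\em lines}. Each point lies on $\kappa$ lines. Since $\kappa$ is a prime
larger than $k$, two distinct lines share at most one point.

Split the equations into batches of size $m$, one batch for each pair $(t,L)$
of a {\em round} $t\in[T]$ and a line $L$. A {\em test} chooses one equation
$i(t,L)$ from each batch. In round $t$ it asks one question for each point and
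one for each line. Each question is a list of indices, labelled by $t$ and by
its point or line.
\begin{itemize}
\item For a point $p$ with first coordinate $s$, the question $A_{t,p}$ lists
$v_{i(t,L),s}$ for all lines $L$ through $p$.
\item For a line $L$, the question $A_{t,L}$ lists $v_{i(t,L),k}$. In addition,
for each $p\in L$, it lists all entries of $A_{t,p}$ except the one contributed
by $L$.
\end{itemize}
So a test asks $q=T(\kappa^2+(k-1)\kappa)$ questions, all with different
labels. Each lists at most $k\kappa$ indices, so there are at most
$q\ell^{k\kappa}$ possible questions. Answers $\pi(A)\in\Sigma$ are
{\em accepted} by the test if, for every round $t$ and line $L$,
\begin{equation}\label{eq:check}
 \pi(A_{t,L})+\sum_{p\in L}\pi(A_{t,p})=b_{i(t,L)} .
\end{equation}
The answers at points may be chosen freely, and they determine those at lines.
Hence a test accepts exactly $Q^{(k-1)\kappa T}=R^{(k-1)/\kappa}\leq R^{\eps/4}$
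lists of answers.

A {\em table} assigns an answer to every possible question. For
$z\in\Sigma^\ell$, the {\em honest table} $\pi_z$ answers a question with the
sum of $z_v$ over its listed indices $v$, counted with multiplicity. In the
left side of~\eqref{eq:check}, every entry contributed by a line other than $L$
then occurs twice and cancels. Writing $i=i(t,L)$, we get
\begin{equation}\label{eq:honest}
 \pi_z(A_{t,L})+\sum_{p\in L}\pi_z(A_{t,p})=z_{v_{i,1}}+\dotsb+z_{v_{i,k}} .
\end{equation}

\medskip\noindent\textbf{The graph.}
Sample $R$ tests independently and uniformly. Let $G$ have one vertex for each
sampled test and each list of answers it accepts. Two vertices are adjacent if
they answer some common question differently. This is a $q$-query conflict
graph, and its number $n$ of vertices satisfies
\begin{equation}\label{eq:n}
 R\leq n\leq R^{1+\eps/4}.
\end{equation}
By~\eqref{eq:params}, it is built in time polynomial in $\ell$, and its
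questions and answers can be numbered by integers polynomial in $n$.

We first treat the null case. The point of the design is that a round makes
$\kappa^2$ checks which behave as if they were independent, although only
$(k-1)\kappa$ of its answers are free.

\begin{lemma}\label{lem:round}
With probability $1-o(1)$, a null system has the following property: for every
table $\pi$, a uniformly random test accepts $\pi$ with probability at most
$2^T/R$.
\end{lemma}
\begin{proof}
Fix the left-hand sides. We claim that with probability $1-o(1)$, for every
batch $I$, every non-zero $\chi\in\Sigma$, and all functions
$\phi_1,\dotsc,\phi_k:[\ell]\to\{\pm1\}$,
\begin{equation}\label{eq:bias}
 \Bigl|\frac1m\sum_{i\in I}(-1)^{\ip{\chi,b_i}}\prod_{s=1}^k\phi_s(v_{i,s})
 \Bigr|\leq\ell^{-\gamma/3}.
\end{equation}
For one such choice the summands are independent uniform signs. By Hoeffding's
inequality, \eqref{eq:bias} fails with probability at most
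$2\exp(-\ell^{1+\gamma/3}/2)$. There are at most $\kappa^2T\,2^{J+k\ell}$
choices, and the claim follows.

Assume~\eqref{eq:bias}, and fix a table $\pi$ and a round $t$. Let
$\Delta_L\in\Sigma$ be the sum of the two sides of~\eqref{eq:check}. The
probability that all checks of this round pass is
\begin{equation}\label{eq:fourier}
 Q^{-\kappa^2}\sum_{(\chi_L)}\mathbb E\Bigl[(-1)^{\sum_L\ip{\chi_L,\Delta_L}}
 \Bigr],
\end{equation}
where the sum is over all choices of one $\chi_L\in\Sigma$ for each line. The
all-zero choice has expectation $1$.

For any other choice, take a line $L$ with $\chi_L\neq0$, and condition on the
equations chosen for all other lines. Only $i=i(t,L)$ is still random, and it
is uniform in its batch. Each question of the round now depends on $i$ through
at most one of $v_{i,1},\dotsc,v_{i,k}$:
\begin{itemize}
\item $A_{t,p}$ has one entry from $L$ if $p\in L$, and none otherwise;
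\item the only entry of $A_{t,L}$ from $L$ is $v_{i,k}$;
\item for $L'\neq L$, the question $A_{t,L'}$ has one entry from $L$ for each
point of $L\cap L'$, and there is at most one such point.
\end{itemize}
The right-hand side $b_i$ occurs only in $\Delta_L$. Therefore the sign inside
the expectation has the form
$(-1)^{\ip{\chi_L,b_i}}\prod_s\phi_s(v_{i,s})$, and by~\eqref{eq:bias} its
conditional expectation is at most $\ell^{-\gamma/3}$.

Thus~\eqref{eq:fourier} is at most
$Q^{-\kappa^2}+\ell^{-\gamma/3}\leq2Q^{-\kappa^2}$, by~\eqref{eq:params}. The
rounds choose their equations independently, so the test accepts with
probability at most $(2Q^{-\kappa^2})^T=2^T/R$.\qed
\end{proof}

\begin{lemma}\label{lem:null}
In the null case, with probability $1-o(1)$, every independent set of $G$ has
at most $n^\eps$ vertices.
\end{lemma}
\begin{proof}
Two vertices of the same sampled test are adjacent. The vertices of an
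independent set therefore come from different samples, and they agree on all
common questions. So an independent set of size $h$ extends to a table accepted
by $h$ of the sampled tests.

Fix a system with the property in Lemma~\ref{lem:round}, and let
$h=\ell^{k\kappa+1}$. A fixed table is accepted by at least $h$ samples with
probability at most
\[
 \binom Rh\Bigl(\frac{2^T}R\Bigr)^h\leq\Bigl(\frac{e\,2^T}h\Bigr)^h\leq2^{-h}
\]
for large $\ell$. There are at most $2^{Jq\ell^{k\kappa}}=2^{o(h)}$ tables, so
with probability $1-o(1)$ this happens for none of them. Finally,
$n^\eps\geq R^\eps\geq\ell^{\gamma T\eps/4}\geq h$ by the choice of $T$.\qed
\end{proof}

In the planted case, a typical test contains some noise and rejects the honest
table. We cover all vertices nonetheless, by shifting that table. It is
important below that $\nu$ depends on $\eps$ alone, because
Hypothesis~\ref{hyp} supplies $k$ and $\delta$ only after $\nu$ is chosen.

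\begin{lemma}\label{lem:planted}
Let $\lambda=\eps/4$, and suppose $1+\nu^\lambda\leq2^\lambda$. In the planted
case, with probability $1-o(1)$, the graph $G$ has a proper colouring with at
most $n^\eps$ colours.
\end{lemma}
\begin{proof}
Let $z$ be the secret. The {\em offset} of a vertex at a label is its answer to
its question with that label, minus the answer of $\pi_z$. Colour each vertex
by its list of $q$ offsets. If two vertices of the same colour share a
question, they have the same offset at its label, and so give the same answer.
Hence the colouring is proper.

By~\eqref{eq:check} and~\eqref{eq:honest}, the offset at $(t,L)$ is
$e_{i(t,L)}$ plus the sum of the offsets at $(t,p)$ for $p\in L$. A colour is
therefore determined by its offsets at points, for which there are at most
$R^{\eps/4}$ choices, and by the {\em noise pattern} $(e_{i(t,L)})_{t,L}$ of
the test. It remains to count the noise patterns which occur.

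A test uses distinct equations, so its pattern consists of
$J\kappa^2T=\log R$ independent bits, each equal to $1$ with probability $\nu$.
Let $\mu$ be this distribution. A given pattern $w$ occurs in some sampled test
with probability at most $\min\{1,R\mu(w)\}\leq(R\mu(w))^\lambda$. So the
expected number of distinct patterns is at most
\[
 R^\lambda\sum_w\mu(w)^\lambda
 =R^\lambda\bigl((1-\nu)^\lambda+\nu^\lambda\bigr)^{\log R}
 \leq R^{2\lambda}=R^{\eps/2}.
\]
By Markov's inequality, with probability $1-o(1)$ at most $R^{3\eps/4}$
patterns occur. Then at most $R^\eps\leq n^\eps$ colours are used.\qed
\end{proof}

It remains to pass from bundled systems back to ordinary ones.

\begin{proof}[of Theorem~\ref{thm:main}]
Choose $\nu\in(0,\frac12)$ small enough for Lemma~\ref{lem:planted}. Let $k$
and $\delta$ be given by Hypothesis~\ref{hyp}, and put $\gamma=\delta/2$. This
fixes $\kappa$, $T$ and $q$, and we take $d$ from Lemma~\ref{lem:embed}.
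Suppose that a distinguishing algorithm for $d$ goods exists, and say that it
{\em accepts} when it reports $\types(\data)\leq n^\eps$.

Given a bundled system, build $G$, convert it by Lemma~\ref{lem:embed}, and run
the algorithm. By Lemmas~\ref{lem:null} and~\ref{lem:planted}, this procedure
accepts with probability at least $\frac23-o(1)$ in the planted case and at
most $\frac13+o(1)$ in the null case. For large $\ell$ the difference is at
least $\frac14$.

Now take an ordinary system of $\kappa^2Tm$ equations, and choose $j\in[J]$
uniformly. Form a bundled system on the same left-hand sides as follows. Use
the given right-hand sides as coordinate $j$. Generate the coordinates before
$j$ from fresh secrets and fresh noise, and generate those after $j$ uniformly.
Then run the procedure. Let $P_j$ be its acceptance probability when exactly
the first $j$ coordinates are planted. A planted input is accepted more often
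than a null input by
\[
 \frac1J\sum_{j=1}^J(P_j-P_{j-1})=\frac{P_J-P_0}J\geq\frac1{4J}.
\]

Finally, take a system of $\lfloor\ell^{1+\delta}\rfloor$ equations. For large
$\ell$ it contains $J^3$ disjoint subsystems of $\kappa^2Tm$ equations. For
each subsystem, choose a fresh uniform $z'\in\F_2^\ell$ and add to every
right-hand side the value of its left-hand side at $z'$. The subsystems are now
independent, and are all planted or all null, according to the input. Run the
previous step on each of them, and on $J^3$ null systems generated afresh.
Answer ``planted'' if the first acceptance frequency exceeds the second by at
least $1/(8J)$. By Chebyshev's inequality, the error probability is
$O(1/J)=o(1)$. This contradicts Hypothesis~\ref{hyp}.

The statement on approximation follows from
$\HM(\data)\cdot\types(\data)\geq n$.\qed
\end{proof}

\section{Approximation and Unconditional Bounds -- Proofs of
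Theorems~\ref{thm:alg}, \ref{thm:sos} and~\ref{thm:np}}

The algorithm combines the recursive use of homogeneous pairs
in~\cite{APPRS05} with repeated removal of subgraphs, as in~\cite{BH92}. We use
Chazelle's cutting theorem~\cite{Cha93} in the following form. For fixed $d$
there is a constant $C$ such that, given a finite set of hyperplanes, one can
cover $\R^d$ in polynomial time by at most $C$ closed, full-dimensional,
possibly unbounded simplices, the interior of each meeting at most half of the
hyperplanes.

\begin{proof}[of Theorem~\ref{thm:alg}]
Scale the data to be integral, and let $H_u$ be the hyperplane
$\ip{\bm p_u,\bm x}=\ip{\bm p_u,\bm x_u}-\theta_u$, where the numbers
$\theta_u\in(0,1)$ are chosen to make these hyperplanes distinct. No bundle
lies on $H_u$, and $(u,v)$ is an arc exactly when $\bm x_v$ lies below it.

Call disjoint sets $A,B$ of observations {\em homogeneous} if all or none of
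the arcs from $A$ to $B$ are present, and likewise from $B$ to $A$. Every set
$S$ with $|S|\geq2$ contains such a pair with $|A|,|B|\geq\eta|S|$, where
$\eta=1/(12C)$. To find it, split $S$ into $A_0$ and $B_0$, each of size at
least $|S|/3$, and take a cutting for the hyperplanes of $A_0$. Some simplex
contains the bundles of a set $B_1\subseteq B_0$ with $|B_1|\geq|B_0|/C$. At
least half of the hyperplanes leave this simplex on one side. So there is a set
$A_1\subseteq A_0$ with $|A_1|\geq|A_0|/4$ which sends all arcs or no arcs to
$B_1$. Repeating the argument on $A_1$ and $B_1$ with their roles exchanged
gives the pair.

Call a set {\em simple} if it is a singleton, or the union of a homogeneous
pair of simple sets. Define $c\in(0,1)$ by $2\eta^c=1$. Recursing into $A$ and
$B$, we find a simple subset of $S$ of size at least $2(\eta|S|)^c=|S|^c$,
together with its decomposition.

Both problems can be solved exactly along this decomposition. If all arcs
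between $A$ and $B$ are present in both directions, no consistent set meets
both. Then $\HM$ is the larger of its two values, and $\types$ is the sum.
Otherwise no cycle within $A\cup B$ meets both sets. Then $\HM$ is the sum, and
$\types$ is the larger value.

Now remove simple sets until no observation is left. Starting from $r$
observations, $O(r^{1-c})$ removals halve their number, so we obtain a
partition into $K=O(n^{1-c})$ simple sets. The largest consistent subset of any
part has size at least $\HM(\data)/K$. Optimal partitions of the parts together
use at most $K\cdot\types(\data)$ consistent sets.\qed
\end{proof}

For Theorem~\ref{thm:sos} we use the following result of
Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08}. Suppose that in a
$3$-sparse system over $\F_2$, every set of $s\leq r$ equations has at least
$s/5$ unknowns which occur in exactly one of them. Then, whatever the
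right-hand sides, there is a pseudo-expectation of degree $\Omega(r)$ for the
statement that the unknowns are Boolean and satisfy every equation. We transfer
it to $G$ by substitution, as in~\cite{Tul09}.

\begin{proof}[of Theorem~\ref{thm:sos}]
Run the construction of Section~\ref{sec:main} on a null system, with $k=3$ and
$\gamma=1/10$, and apply Lemma~\ref{lem:embed}. By Lemma~\ref{lem:null},
$\HM(\data)\leq n^\eps$ with probability $1-o(1)$.

The system has $M=O(\ell^{1.1})$ equations. For $s\leq\ell^{0.6}$, the
probability that some $s$ of them use at most $8s/5$ unknowns is at most
\[
 \binom Ms\binom{\ell}{\lfloor8s/5\rfloor}\Bigl(\frac{8s}{5\ell}\Bigr)^{3s}
 \leq\Bigl(O(1)\cdot\ell^{0.1}(s/\ell)^{0.4}\Bigr)^s
 \leq\bigl(O(\ell^{-0.06})\bigr)^s .
\]
These bounds sum to $o(1)$. If $s$ equations use more than $8s/5$ unknowns,
then at least $2\cdot8s/5-3s=s/5$ of those occur only once. So we may fix an
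outcome for which $\HM(\data)\leq n^\eps$ and each of the $J$ coordinate
systems has a pseudo-expectation $\pE_j$ of degree $\Omega(\ell^{0.6})$.

Let $\pE$ be their product, a functional on polynomials in the $\ell J$ bits of
$z\in\Sigma^\ell$. It is a pseudo-expectation of the same degree, since its
moment matrix is a principal submatrix of the tensor product of theirs. For a
vertex $u$ of $G$, let $Y_u(z)$ be the multilinear polynomial indicating that
$\pi_z$ gives the answers of $u$. It depends on $O(J)=O(\log\ell)$ bits.

On the Boolean cube we have $Y_u^2=Y_u$, and $Y_uY_v=0$ for adjacent $u,v$.
Every cycle of the preference graph contains an adjacent pair. Substituting the
$Y_u(z)$ and applying $\pE$ therefore gives a feasible solution to the
relaxation of degree $\ell^{1/2}$. By~\eqref{eq:params} and~\eqref{eq:n}, this
degree is at least $n^c$ for a constant $c>0$.

By~\eqref{eq:honest}, the sum of $Y_u(z)$ over the vertices of one sampled test
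indicates that $z$ satisfies the equations of that test. Its
pseudo-expectation is $1$. So the solution has value $R$, and
$R\geq n^{1-\eps}$ by~\eqref{eq:n}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:np}]
Fix $\beta'\in(\beta,1)$. Dinur et al.~\cite{DFKRS11} show that satisfiability
of a formula of size $N$ has a polynomial-time proof checker which uses
$O(\log N)$ random bits and reads a constant number $q$ of symbols, each of
$O((\log N)^{\beta'})$ bits. It has perfect completeness and error
$\sigma=2^{-\Omega((\log N)^{\beta'})}$.

Form the conflict graph with one vertex for each random string and each
accepted list of answers. It has $n=N^{O(1)}$ vertices. As in~\cite{FGLSS96},
its independence number is the largest number of random strings on which one
proof is accepted. Lemma~\ref{lem:embed} thus gives a data-set on constantly
many goods with a gap of $1/\sigma$ in its index, and
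$1/\sigma>2^{(\log n)^\beta}$ for large $N$.\qed
\end{proof}

\section{Further Work}

Theorem~\ref{thm:main} rests on an average-case hypothesis. This paper does not
prove that any polynomial factor is \textsf{NP}-hard for a fixed number of
goods.

\bigskip
\noindent\textbf{Worst-Case Hardness.}
The sliding scale conjecture of Bellare et al.~\cite{BGLR93} asserts, in
particular, that \textsf{NP} has proof checkers with logarithmic randomness, a
constant number of queries, an alphabet of polynomial size, and polynomially
small error. With such a checker, the proof of Theorem~\ref{thm:np} gives
\textsf{NP}-hardness of a factor $n^c$, for some $c>0$ and some fixed $d$.
Reaching $n^{1-\eps}$ by this route would also require very few accepting
answers, which we obtained from the linearity of parity equations.
\bigskip

The number of goods in Theorem~\ref{thm:main} is large. If
Hypothesis~\ref{hyp} holds with $k$ and $\delta$ independent of $\nu$, then our
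construction has $q=O(\eps^{-4})$ and
$d=\exp(O(\eps^{-4}\log(1/\eps)))$. It would be interesting to find the true
rate at which the best exponent approaches $1$, and the least number of goods
for which some polynomial factor is hard.

\end{document}
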